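# Global Uniformly Ultimate Boundedness of Learned Controllers from Finite Local Data under an Incremental Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller obtained by reinforcement learning (RL) usually has to be certified from data. Han et al. proved that one averaged Lyapunov inequality implies uniformly ultimate boundedness (UUB) of an ergodic closed loop, but their average runs up to the last instant at which an unsafe state is possible. We remove ergodicity from that theorem and then give a version whose horizon is chosen by the user. This version assumes a bounded inner set, an initial distribution that covers a large enough ball, and a finite incremental gain $K$ and noise level in the $p$-th moment, $p>2$. One inequality with small enough slack then bounds the $k$-th moment of the state, for a prescribed $0<k<p-p/(p-1)$, for all time and from every initial state. When these constants are known, a test in $\mathbb R^n$ gives the same guarantee with high confidence from $K^n$ times polynomially many finite trajectories. We show that the factor $K^n$ is necessary up to polynomial terms, and that for general $K$ no moment of order above $p-p/(p-1)$ can be certified.

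## 1 Introduction

RL can produce feedback laws for nonlinear stochastic plants that have no usable model. The absence of a model is also what makes such laws hard to trust. Lyapunov's method asks for a decrease condition at every state, while an experiment visits finitely many states for a finite time.

UUB is a natural target under safety constraints, because it describes recovery to a bounded region. Han, Tian, Zhang, Wang and Pan [1], building on [2], deduced it from a single Lyapunov inequality averaged over sampled states. Their averaging horizon is the last instant at which the unsafe region has positive probability, and their hypotheses force it to be finite. No finite experiment identifies this instant. Gaussian noise is excluded when the safe region is bounded, and initial states outside the sampled set are not covered.

Several later works use finite data. In [3], mean square stability is studied under ergodicity with a known convergence rate (see Remark 2). In [4], globally stable policies on countable spaces are learned with matching sample bounds, and a known stabilizing policy acts outside the sampled region. The infinite-time safety guarantees of [5] use a known update map, and the risk bounds of [6] concern a fixed horizon. For deterministic systems, [7] combines incremental stability with sampled certificates, and [8] verifies recurrent Lyapunov functions. Both certify a bounded region, with sample bounds exponential in the dimension.

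The results closest to ours concern nonexpansive dynamics, that is, gain $K=1$. Lemmens, Lins and Nussbaum [9] detect a nonempty bounded fixed-point set of a deterministic nonexpansive map from finitely many evaluations. Ollivier [10] showed that in non-negative coarse Ricci curvature a locally attracting point attracts globally; see also [11]. That argument transports a drift inequality along geodesics, and it breaks down for every $K>1$.

In this paper, we establish a local-to-global principle for any finite gain and use it to strengthen the theorem of [1]. The contributions are:

- The conclusions of [1] are obtained without ergodicity. Under a gain bound, a bounded inner set and a coverage condition, a finite-horizon inequality with small slack gives global UUB in moments (Theorem 1).
- With known gain and noise constants, a finite test certifies global UUB. For $K=1$, its number of trajectories is polynomial in the dimension, the horizon and the relative noise level (Theorem 2).
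- The exponential factor $K^n$ is shown to be optimal. So is the range of moments for general $K$, apart from its endpoint (Theorem 3).

Section 2 fixes the setting, and Section 3 proves the main theorem. Section 4 gives the test, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Consider a Markov decision process whose state space $\mathcal S\subseteq\mathbb R^n$ is Borel, convex and contains $0$. A stationary controller $\pi$ defines a closed-loop kernel $P$. We write $s_1,s_2,\dots$ for the trajectory with $s_1\sim\rho$, and $X_t^x$ for the state $t$ steps after starting at $x$.

The Euclidean norm is $|\cdot|$, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$ for $k>0$. With $\chi=\max\{1,2^{1/k-1}\}$, one has $\|Y+Z\|_k\le\chi(\|Y\|_k+\|Z\|_k)$. For $p>1$, put $p'=p/(p-1)$.

### 2.1 Uniformly Ultimate Boundedness (UUB) Stability

Unbounded noise rules out sure confinement to a ball, so we use the moment form of UUB.

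**Definition 1.** The system is *globally UUB in the $k$-th moment with ultimate bound $U$* if for every $\varrho>0$ there is a $T$ such that $\|X_t^x\|_k\le U$ whenever $|x|\le\varrho$ and $t\ge T$.

### 2.2 Control of Constrained Dynamic Systems

Let $c_\pi(s)\ge0$ be the constraint function averaged over the action, and suppose that $\mathbb E_\rho c_\pi\le b$. For $\eta>0$, the *edge set* is $\Delta=\{c_\pi\ge\eta\}$ and the *inner set* is $\mathcal B=\mathcal S\setminus\Delta$. Safety means that $\mathbb E c_\pi(s_t)$ stays below a given level at every instant. If $c_\pi(s)\le\bar c|s|^k$, a time-uniform bound on the $k$-th moment provides such a level.

## 3 Theoretical Results

Some prior knowledge is needed to extrapolate from finite data, and Section 5 shows that ergodicity is not enough. We use the following bound on the sensitivity to the initial state.

**Assumption 1 (incremental gain).** There are $p>1$, $K\ge1$ and $\kappa,\sigma\ge0$ such that $\|X_1^0\|_p\le\sigma$ and, for every $t\ge1$ and $x,y\in\mathcal S$, some coupling of $X_t^x$ and $X_t^y$ satisfies
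$$\|X_t^x-X_t^y\|_p\le K|x-y|+\kappa. \tag{1}$$

The coupling may depend on $t,x,y$. With independent, identically distributed additive noise of finite $p$-th moment, the assumption covers nonexpansive maps ($K=1$), linear maps with bounded powers, and contractions plus a bounded discontinuous term ($\kappa>0$). It implies neither stability nor ergodicity, since translations and random walks satisfy it.

For the rest of this section and in Section 4, fix
$$p>2,\qquad 0<k<p-p',\qquad k+p'<q<p.$$
Also fix $\gamma\in(0,\frac12]$, a horizon $N$, and radii $R\ge r>0$ with $r\ge\kappa$. The letter $C$ denotes a sufficiently large constant that depends only on $p,q,k$. Put
$$U=(K/\gamma)^Cr,\qquad \Lambda=3KR+(N+1)(K\sigma+\kappa),\qquad \lambda=(r/\Lambda)^{pq/(p-q)}.$$
Conditioning on the first step and using (1) gives $\|X_{t+1}^0\|_p\le\|X_t^0\|_p+K\sigma+\kappa$. Hence
$$\|X_t^y\|_p\le t(K\sigma+\kappa)+K|y|+\kappa, \tag{2}$$
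which is at most $\Lambda$ for $t\le N$ and $|y|\le3R$.

The coverage of $\rho$ is measured by
$$v=\inf_{x\in\mathcal S,\,|x|\le R}\rho(\mathcal N(x)),\qquad \mathcal N(x)=\{y\in\mathcal S:K|y-x|\le(1-\gamma)|x|+r\}.$$
For $|x|\le R$, every point of $\mathcal N(x)$ has norm at most $3R$. For $\theta\in(0,1]$, define $v_\theta$ in the same way from the sets $\{y\in\mathcal S:K|y-x|\le\theta r\}$.

Finally, for $w\ge1$, let $W=\sum_{t=1}^Nw^t$ and define the sampling distribution
$$\mu=\frac1W\sum_{t=1}^Nw^t\,\mathrm{Law}(s_t).$$
The choice $w=1$ is that of [1].

**Theorem 1.** *Let $L$ be measurable, and let $\alpha_2,\alpha_3>0$ and $\beta\ge0$, with $\alpha:=\alpha_3-\alpha_2(1-1/w)>0$. Suppose that*
$$0\le L(s)\le\alpha_2c_\pi(s)\quad\text{for all }s\in\mathcal S, \tag{3}$$
*and, with all expectations finite,*
$$\mathbb E_{s\sim\mu}\big[\mathbb E_{s'\sim P(s,\cdot)}L(s')\mathbf 1_\Delta(s')-L(s)\mathbf 1_\Delta(s)\big]\le-\alpha_3\mathbb E_{s\sim\mu}\big[c_\pi(s)\mathbf 1_\Delta(s)\big]+\beta. \tag{4}$$

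*(i) Let $w=1$ and $\beta=0$. For an arbitrary kernel $P$,*
$$\mathbb Ec_\pi(s_t)<\frac{\alpha_2b}{\alpha_3}+\eta\qquad(t\le N).$$
*If (4) holds for arbitrarily large $N$, or if $\mathbb P(s_t\in\Delta)=0$ for all $t>N$, this bound holds for all $t$. The expected number of visits to $\Delta$ is then at most $\alpha_2b/(\alpha_3\eta)$.*

*For (ii) and (iii), let Assumption 1 hold, let $N\ge2$ and $\mathcal B\subseteq\{|s|\le r\}$, and put*
$$\varepsilon=\frac{2}{\alpha\eta}\Big(\beta+\frac{\alpha_2b}{W}\Big).$$

*(ii) If $R\ge U$ and $\varepsilon<\lambda v$, the system is globally UUB in the $k$-th moment. More precisely, for every $x\in\mathcal S$,*
$$\|X_t^x\|_k\le\chi K|x|+U\quad(t\ge0),\qquad \|X_t^x\|_k\le U\quad\big(t\ge N(|x|/r)^q\big). \tag{5}$$

*(iii) If $k\ge1$, $\theta\in(0,1]$, $R\ge(2K/\theta)^Cr$ and $\varepsilon<\theta^{pq/(p-q)}\lambda v_\theta$, then for every $x\in\mathcal S$,*
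$$\|X_t^x\|_k\le(1+3\theta)r+\kappa\qquad\big(t\ge N+N(|x|/r)^q\big).$$

The main ingredient is the following passage from a ball to the whole space.

**Lemma 1.** *Let Assumption 1 hold and let $R\ge U$. Suppose that, for some integer $\tau\ge1$,*
$$\|X_\tau^x\|_q\le(1-\gamma)|x|+4r\qquad(x\in\mathcal S,\ |x|\le R). \tag{6}$$
*Then (5) holds for every $x\in\mathcal S$, with $\tau$ in place of $N$.*

The proof produces a state-dependent drift condition in the sense of [12]. It compares neighboring initial states along a segment, as in path coupling [13]. The key observation is that, as the initial state moves outward, almost all probability that leaves a ball must first occupy an annulus. The annulus is nearly empty by what has already been proved at smaller scales.

**Proof of Lemma 1.** Rescale so that $4r/\gamma=1$; then $\kappa\le1$. Put
$$Q=P^\tau,\qquad Y_j^x=X_{j\tau}^x,\qquad V(x)=|x|^q,\qquad f(x)=|x|^k,\qquad \nu=q-k>p'.$$
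Define, in this order,
$$D=(3K)^q,\qquad H=\max\{1/\gamma,\,2(3K)^k\},\qquad \zeta=\tfrac13(8K)^{-pq/(p-q)},$$
$$A=\max\Big\{16,\ \big(3\cdot2^{q+1}H(2K/\zeta)^{p'}\big)^{1/(\nu-p')}\Big\},\qquad m=\big\lceil(2KA)^{p'}\zeta^{-1/(p-1)}\big\rceil,$$
$$R_0=\max\big\{m,\ (8^qD)^{1/k},\ A((m+1)H/\zeta)^{1/k}\big\}.$$
Since $m+1\le3(2KA)^{p'}\zeta^{-1/(p-1)}$, these choices give
$$m(2KA/m)^p\le\zeta,\qquad 2^{q+1}(m+1)HA^{-\nu}\le\zeta,\qquad (m+1)H(A/R_0)^k\le\zeta. \tag{7}$$
As $K/\gamma\ge2$, the number $R_0$ is at most a power of $K/\gamma$ whose exponent depends only on $p,q,k$. Thus $R\ge R_0$ for large $C$.

Call $x$ *near* if $|x|\le R_0$, and *far* otherwise. By (6) and convexity,
$$QV(x)\le\big((1-\gamma)|x|+\gamma\big)^q\le(1-\gamma)V(x)+\gamma\qquad(x\text{ near}). \tag{8}$$
We prove by induction on $t$ that, for all $x\in\mathcal S$,
$$Q^tV(x)\le D\,(V(x)+t), \tag{9}$$
$$\sum_{j=0}^{t-1}Q^jf(x)\le H\,(V(x)+t). \tag{10}$$

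*Step 1: short times.* Let $x$ be far, let $j\le|x|^\nu$, and suppose that (9) holds at time $j$ at the origin. Since $|x|^k\ge8^qD$, we obtain from (9) and then (1) that
$$\|Y_j^0\|_q\le(D|x|^\nu)^{1/q}\le|x|/8,\qquad \|Y_j^x\|_q\le3K|x|. \tag{11}$$

*Step 2: far states return.* Let $x$ be far and $T=\lfloor|x|^\nu\rfloor$. Suppose that (9) and (10) hold up to time $T$. We claim that
$$Q^jV(x)\le V(x)/2\quad\text{for some }1\le j<T. \tag{12}$$

Put $h=|x|/A$ and $y_i=ix/m$ for $0\le i\le m$. Since $|x|\ge m$, (1) couples $Y_j^{y_i}$ and $Y_j^{y_{i+1}}$ at $L^p$ distance at most $2K|x|/m$. By Markov's inequality and (7), they differ by more than $h$ with probability at most $\zeta/m$. Therefore
$$\mathbb P(|Y_j^{y_{i+1}}|>2h)\le\mathbb P(|Y_j^{y_i}|>2h)+\mathbb P(h<|Y_j^{y_i}|\le2h)+\zeta/m.$$
Summing over $i$ yields
$$\mathbb P(|Y_j^x|>2h)\le\mathbb P(|Y_j^0|>2h)+\sum_{i=0}^{m-1}\mathbb P(h<|Y_j^{y_i}|\le2h)+\zeta. \tag{13}$$

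For $|z|\le2h$, Markov's inequality and (10) give
$$\sum_{j<T}\mathbb P(|Y_j^z|>h)\le H\big(2^qh^\nu+Th^{-k}\big).$$
The same number bounds $\sum_{j<T}\mathbb P(h<|Y_j^y|\le2h)$ for *every* $y\in\mathcal S$. This follows from the strong Markov property at the first entrance into $\{|s|\le2h\}$, before which the annulus is not visited.

Average (13) over $0\le j<T$. Using $T\ge|x|^\nu/2$ and (7), we get
$$\frac1T\sum_{j<T}\mathbb P(|Y_j^x|>2h)\le(m+1)H\big(2^{q+1}A^{-\nu}+(A/R_0)^k\big)+\zeta\le3\zeta.$$
Choose $j<T$ such that the event $E=\{|Y_j^x|>2h\}$ has probability at most $3\zeta$. Couple $Y_j^x$ and $Y_j^0$ by (1). Then
$$|Y_j^x|\le2h+|Y_j^0|+|Y_j^x-Y_j^0|\mathbf 1_E.$$
Hölder's inequality, (11) and $A\ge16$ give
$$\|Y_j^x\|_q\le\frac{|x|}8+\frac{|x|}8+2K|x|(3\zeta)^{1/q-1/p}=\frac{|x|}2.$$
This excludes $j=0$ and proves (12).

*Step 3: the induction.* Both claims are trivial at $t=0$. Let $t\ge1$, and assume them at all earlier times.

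If $x$ is near, (8) gives $Q^tV(x)\le D(QV(x)+t-1)\le D(V(x)+t)$. Since $f\le V+1$, $H\gamma\ge1$ and $H(1-\gamma)\ge1$, it also gives
$$\sum_{j<t}Q^jf(x)\le V(x)+1+H\big((1-\gamma)V(x)+\gamma+t-1\big)\le H(V(x)+t).$$
In particular, (9) now holds at time $t$ at the origin.

If $x$ is far and $t\le|x|^\nu$, Step 1 gives $Q^tV(x)\le DV(x)$ and
$$\sum_{j<t}Q^jf(x)\le|x|^\nu(3K|x|)^k\le HV(x)/2.$$

If $x$ is far and $t>|x|^\nu$, then $\lfloor|x|^\nu\rfloor\le t-1$, so Step 2 applies. Take $j$ from (12), and use the induction hypothesis at time $t-j$. This gives $Q^tV(x)\le D(V(x)/2+t)$. Bounding the first $j$ terms of the sum by Step 1, it also gives
$$\sum_{i<t}Q^if(x)\le HV(x)/2+H\big(V(x)/2+t\big).$$
Thus (9) and (10) hold for all $t$.

*Step 4: from time averages to every instant.* By (1),
$$\|X_t^x\|_k\le\chi\big(\|X_t^y\|_k+K|x-y|+1\big). \tag{14}$$
Let $\bar\mu_T$ be the average of the laws of $X_i^0$ over $0\le i<\tau T$. By (2), $\mathbb EV(X_i^0)<\infty$. Integrating (10) against the law of $X_i^0$ for each $i<\tau$ shows that $\limsup_T\bar\mu_Tf\le H$. For fixed $t$, we have $\bar\mu_TP^tf\le\frac{T+t}T\bar\mu_{T+t}f$, so also $\limsup_T\bar\mu_TP^tf\le H$.

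With $x=0$, inequality (14) implies
$$P^tf(0)\le(3\chi)^k\big(P^tf(y)+K^kf(y)+1\big).$$
Integrate in $y$ against $\bar\mu_T$ and let $T\to\infty$. This gives
$$\sup_t\|X_t^0\|_k\le U_0:=3\chi K(3H)^{1/k}.$$
By (14), $\|X_t^x\|_k\le\chi(K|x|+U_0+1)$ for all $x$ and $t$.

For $x\ne0$, inequality (10) at time $\lceil V(x)\rceil$ supplies an integer $j<V(x)$ with $Q^jf(x)\le2H$. Restarting at time $j\tau$ and applying the last bound, we find
$$\|X_t^x\|_k\le\chi^2\big(K(2H)^{1/k}+U_0+1\big)\qquad(t\ge\tau V(x)).$$
This also holds for $x=0$. In the original units the right side is at most $U$ for large $C$, and $V(x)$ becomes $(\gamma|x|/4r)^q\le(|x|/r)^q$. Both parts of (5) follow. $\square$

**Proof of Theorem 1.** Put $\ell_t=\mathbb E[L\mathbf 1_\Delta(s_t)]$ and $e_t=\mathbb E[c_\pi\mathbf 1_\Delta(s_t)]$. Summation by parts gives
$$\sum_{t=1}^Nw^t(\ell_{t+1}-\ell_t)=w^N\ell_{N+1}-\ell_1-(1-1/w)\sum_{t=1}^Nw^t\ell_t.$$
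By (3), $0\le\ell_t\le\alpha_2e_t$ and $\ell_1\le\alpha_2b$. Hence (4) implies
$$\alpha\sum_{t=1}^Nw^te_t\le\alpha_2b+\beta W. \tag{15}$$

(i) Here (15) reads $\sum_{t\le N}e_t\le\alpha_2b/\alpha_3$. Under either additional hypothesis, the sum extends over all $t$. The claims follow from $\mathbb Ec_\pi(s_t)<e_t+\eta$ and $\eta\,\mathbb P(s_t\in\Delta)\le e_t$.

(ii) Since $\sum_{t=2}^Nw^t\ge W/2$, (15) gives some $1\le\tau<N$ with $e_{\tau+1}\le\eta\varepsilon$. All states of norm greater than $r$ belong to $\Delta$, so
$$\int\mathbb P(|X_\tau^y|>r)\,\rho(dy)\le\varepsilon. \tag{16}$$
The set where the integrand exceeds $\lambda$ has measure at most $\varepsilon/\lambda<v$. For each $|x|\le R$, we can therefore choose $y\in\mathcal N(x)$ outside this set. Hölder's inequality and (2) give
$$\|X_\tau^y\|_q\le r+\Lambda\lambda^{1/q-1/p}=2r.$$
By (1), $\|X_\tau^x\|_q\le2r+(1-\gamma)|x|+r+\kappa$. Thus (6) holds, and Lemma 1 applies.

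(iii) Given $x\in\mathcal S$, let $\bar x$ be its radial projection onto $\{|s|\le R\}$. The same argument, with threshold $\theta^{pq/(p-q)}\lambda$ in (16), gives a point $y$ with $K|y-\bar x|\le\theta r$ and $\|X_\tau^y\|_q\le(1+\theta)r$. Consequently,
$$\|X_\tau^x\|_q\le(1+2\theta)r+\kappa+K(|x|-R)_+. \tag{17}$$
In particular, (6) holds with $\gamma=1/2$.

Apply Lemma 1 with $k_1=(k+q-p')/2>k$ in place of $k$. It gives $\|X_t^x\|_{k_1}\le U_1=(2K)^{C_1}r$ for $t\ge N(|x|/r)^q$, where $C_1$ depends only on $p,q,k$. For these $t$, the Markov property and (17) yield
$$\|X_{t+\tau}^x\|_k\le(1+2\theta)r+\kappa+KU_1(U_1/R)^{k_1/k-1}.$$
For large $C$, the condition on $R$ ensures both that $R\ge U_1$ and that the last term is at most $\theta r$. $\square$

Parts (ii) and (iii) cover initial states arbitrarily far from the data. They therefore guarantee recovery after an impulsive disturbance of any size. Part (ii) needs only coarse coverage, at the price of enlarging $r$ to $U$. Part (iii) removes this loss at the price of finer coverage. For example, if $c_\pi(s)=|s|^k$, $\eta=r^k$ and $\kappa=0$, it gives $\limsup_t\mathbb Ec_\pi(X_t^x)\le(1+3\theta)^k\eta$ for every $x$.

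**Remark 1.** Part (i) contains Theorem 1 of [1], whose hypotheses force $\mathbb P(s_t\in\Delta)=0$ after a finite instant. It uses no ergodicity, no integrable majorant, no lower bound $L\ge\alpha_1c_\pi$ and no strict inequality. Suppose that a system covered by [1] also satisfies Assumption 1, with $\mathcal B\subseteq\{|s|\le r\}$, $R\ge U$ and $v>0$. For any admissible $w>1$, (4) then holds with $\beta=O(w^{-N})$, whereas $\lambda$ decays only polynomially in $N$. So part (ii) applies for all large $N$.

**Remark 2.** A non-negative slack $\beta$ is what admits persistent noise. The finite-sample theorem in the arXiv version of [3] instead requires the empirical drift over $T$ steps to be at most $-(\alpha_2+\alpha_3)\bar c\,T^{g-1}$, where $\bar c$ bounds the cost and $g\in(0,1)$. By telescoping, that drift is always at least $-\alpha_2\bar c/T$, so this margin cannot be met.

## 4 A Finite-Sample Algorithm with UUB Stability Guarantee

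We now replace expectations by finitely many trajectories. Throughout this section, $\mathcal S=\mathbb R^n$, $\gamma=1/(n+1)$ and $R=U$.

### 4.1 Choosing the Initial Distribution

The sets $\mathcal N(x)$ grow in proportion to $|x|$, so we give all scales equal weight. A logarithmic dependence on the range of scales also appears in [8].

**Lemma 2.** *Let $r_0=\gamma r/(2K)$, and let $\rho$ have density proportional to $\max\{|y|,r_0\}^{-n}$ on $\{|y|\le3R\}$. Then*
$$v\ge v_0:=\frac{K^{-n}}{e\,\big(1+n\ln(3R/r_0)\big)}.$$

**Proof.** Let $\omega_n$ be the volume of the unit ball. The unnormalized density has total mass $\omega_n(1+n\ln(3R/r_0))$.

If $|x|\le r/(2K)$, then $\mathcal N(x)$ contains $\{|y|\le r_0\}$, which has unnormalized mass $\omega_n$.

If $r/(2K)<|x|\le R$, then $\mathcal N(x)$ contains the ball of radius $(1-\gamma)|x|/K$ about $x$. This ball lies in $\{r_0\le|y|\le2R\}$. The function $|y|^{-n}$ is subharmonic there, since its Laplacian is $2n|y|^{-n-2}$. By the mean value inequality, the ball has unnormalized mass at least $\omega_n((1-\gamma)/K)^n\ge\omega_nK^{-n}/e$. $\square$

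### 4.2 Lyapunov-Based UUB Test

The test evaluates a clipped Lyapunov candidate at the ends of independent trajectories.

> **Algorithm 1.** Inputs: the controller, the constants of Assumption 1, the parameters $k,q,r,N$, and $\delta\in(0,1)$.
>
> 1. Set $J=\lceil v_0^{-1}\ln(2/\delta)\rceil$ and $I=\lceil12\lambda^{-1}\ln(2J/\delta)\rceil$.
> 2. Draw $y_1,\dots,y_J$ independently from the distribution of Lemma 2.
> 3. From each $y_j$, run $I$ independent trajectories of $N$ steps.
> 4. Let $\hat L_j$ be the average of $\min\{|X_N^{y_j}|^q,\ r^q/\lambda\}$ over these trajectories.
> 5. Accept if $\hat L_j\le r^q/2$ for every $j$.

**Theorem 2.** *Let Assumption 1 hold with the supplied constants, and let the parameters be as in Section 3.*

*(i) The probability that Algorithm 1 accepts while (5) fails for some $x\in\mathbb R^n$ is at most $\delta$.*

*(ii) If $\|X_N^y\|_q\le r/4$ for all $|y|\le3R$, it accepts with probability at least $1-\delta$.*

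*(iii) It uses at most $K^n\,\mathrm{poly}(n,K,N,1+\sigma/r)\ln^2(2/\delta)$ trajectories, where the polynomial depends only on $p,q,k$.*

**Proof.** (i) Suppose that (5) fails. By Lemma 1, (6) with $\tau=N$ fails at some $|x|\le R$, which depends only on the system. By (1), every $y\in\mathcal N(x)$ then has $\|X_N^y\|_q>2r$. By (2), clipping lowers the $q$-th moment at such a point by at most
$$\Lambda^p(r^q/\lambda)^{1-p/q}=r^q.$$
The clipped mean thus exceeds $(2^q-1)r^q\ge r^q$.

By Lemma 2, the probability that no $y_j$ lies in $\mathcal N(x)$ is at most $e^{-v_0J}\le\delta/2$. Otherwise, condition on the initial states and take the first $y_j$ in $\mathcal N(x)$. The multiplicative Chernoff bound for variables in $[0,r^q/\lambda]$ gives $\mathbb P(\hat L_j\le r^q/2)\le e^{-I\lambda/8}\le\delta/2$.

(ii) Every clipped mean is at most $r^q/4$. The upper-tail Chernoff bound gives $\mathbb P(\hat L_j>r^q/2)\le e^{-I\lambda/12}\le\delta/(2J)$. Sum over $j$.

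(iii) The ratio $R/r_0$ is bounded by a polynomial in $n$ and $K$. Since $\kappa\le r$, the number $1/\lambda$ is bounded by a polynomial in $n,K,N$ and $1+\sigma/r$. Substitute these bounds into $IJ$. $\square$

### 4.3 Further Discussion

Algorithm 1 can serve as the stopping rule of any RL method whose candidate controllers satisfy Assumption 1 with known constants. Testing the $i$-th candidate on fresh data at level $2^{-i}\delta$ keeps the total probability of a false certificate below $\delta$.

Assumption 1 is prior knowledge, and the test does not verify it. It is not implied by ergodicity, so only part (i) of Theorem 1 applies to every system covered by [1]. The exponent $C$ has not been optimized and can be large. We make no claim about practical sample sizes.

## 5 Examples and Lower Bounds

Two families of systems answer the following questions.

- Can the factor $K^n$ be avoided?
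- Can higher moments be certified, perhaps with the help of ergodicity?

A *test* may choose initial states anywhere, adaptively and at random. It observes finitely many transitions and then accepts or rejects.

**Theorem 3.** *(i) Let $n\ge2$ and $K\ge1$. Suppose that a test uses at most $M<\frac23K^{n-1}$ trajectories and accepts the system $s'=0$ on $\mathbb R^n$ with probability at least $2/3$. Then it accepts, with probability greater than $1/3$, some system with an unbounded set of equilibria that satisfies Assumption 1 for all $p$, with gain $K$ and $\kappa=\sigma=0$.*

*(ii) Let $p>1$ and $k>\max\{0,p-p'\}$. There are $K=K(p,k)$ and kernels $P_0$ and $P_d$, $d>1$, on $[0,\infty)$ that satisfy Assumption 1 with $\kappa=0$ and $\sigma=1$, and have the following properties.*

- *$P_0$ is globally UUB in every moment with every positive ultimate bound.*
- *Each $P_d$ is uniformly ergodic, but under $P_d$ the quantity $\liminf_t\|X_t^0\|_k$ tends to infinity as $d\to\infty$.*
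- *Every test satisfies $\liminf_{d\to\infty}\mathbb P_{P_d}(\text{accept})\ge\mathbb P_{P_0}(\text{accept})$.*

**Proof.** (i) For a unit vector $u$, consider the deterministic map
$$F_u(x)=\Big(\langle x,u\rangle-\sqrt{K^2-1}\,\big|x-\langle x,u\rangle u\big|\Big)_+u.$$
It is $K$-Lipschitz by the Cauchy–Schwarz inequality. It maps onto the ray through $u$ and fixes that ray pointwise. All its iterates therefore equal $F_u$, which proves Assumption 1.

We have $F_u(x)\ne0$ exactly when $\langle x,u\rangle>0$ and $\sin^2\angle(x,u)<K^{-2}$. For fixed $x\neq0$ and uniform $u$, the squared sine has density proportional to $z^{(n-3)/2}(1-z)^{-1/2}$ on $(0,1)$. The substitution $z=K^{-2}z'$ shows that $(0,K^{-2})$ has probability at most $K^{1-n}$. By symmetry, $\mathbb P_u(F_u(x)\ne0)\le K^{1-n}/2$.

Run the test on $s'=0$, and draw $u$ independently. With probability greater than $2/3$, the map $F_u$ vanishes at all chosen initial states. On that event, the run is identical under $F_u$. The acceptance probability under $F_u$, averaged over $u$, thus exceeds $1/3$.

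(ii) Since $p-k<p'$, we can choose $\nu\in(1,p')$ and $\omega\in(0,1)$ with $\nu\omega>p-k$. Let $\xi_1,\xi_2,\dots$ be independent copies of a positive strictly $\omega$-stable variable, and put $\Sigma_t=\xi_1+\dots+\xi_t$. We use two standard facts [14]: $\Sigma_t$ has the law of $t^{1/\omega}\xi_1$, and the density $\varphi$ of $\xi_1$ is bounded and is $O(z^{-1-\omega})$ at infinity. Hence $G=\sup_{z>0}z\varphi(z)$ is finite, and every positive multiple of $\xi_1$ has density at most $G/z$.

Let $P_0$ be the system $s'=(s^\nu-\xi)_+^{1/\nu}$, so that
$$X_t^x=(x^\nu-\Sigma_t)_+^{1/\nu}.$$
This is nondecreasing in $x$, bounded by $x$, and almost surely zero for large $t$. The first property follows by dominated convergence.

The map $x\mapsto X_t^x$ is locally absolutely continuous, with derivative $(1-\Sigma_t/x^\nu)^{1/\nu-1}\mathbf 1\{\Sigma_t<x^\nu\}$. Put $g=p(1-1/\nu)$, which is less than $1$ because $\nu<p'$. For all $t\ge1$ and $x>0$,
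$$\mathbb E|\partial_xX_t^x|^p\le2^g+2G\int_{1/2}^1(1-z)^{-g}\,dz\le2+\frac{2G}{1-g}=:K^p.$$
Minkowski's integral inequality gives (1) with $\kappa=0$.

Let $P_d$ reset the state to $d$ with probability $d^{-p}$, and follow $P_0$ otherwise. Two copies with the same resets and the same $\xi_t$ coincide from the first reset on, so (1) persists. Also, $\|X_1^0\|_p=1$. The reset is a Doeblin minorization, so $P_d$ is uniformly ergodic.

Choose $c_0>0$ with $\mathbb P(c_0^{1/\omega}\xi_1\le1/2)\ge1/2$, and put $j=\lfloor c_0d^{\nu\omega}\rfloor$. For $t>j$, we have $X_t^0\ge d/2$ whenever one of the last $j+1$ steps is a reset and the last $j$ variables $\xi$ sum to at most $d^\nu/2$. These events are independent, so
$$\mathbb E|X_t^0|^k\ge\tfrac12(d/2)^k\big(1-\exp(-c_0d^{\nu\omega-p})\big).$$
The right side tends to infinity, since $k>0$ and $k+\nu\omega>p$.

Finally, the first $M$ observed transitions under $P_0$ and $P_d$ can be coupled to agree with probability at least $1-Md^{-p}$. Thus
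$$\mathbb P_{P_d}(\text{accept})\ge\mathbb P_{P_0}(\text{accept within }M\text{ transitions})-Md^{-p}.$$
Let $d\to\infty$, and then $M\to\infty$. $\square$

Algorithm 1 accepts $s'=0$ with $N=1$. For fixed $\delta$, part (i) therefore matches Theorem 2 up to a polynomial in $n$ and $K$. For $p\le2$, one has $p-p'\le0$, so part (ii) covers every $k>0$. The hypothesis $p>2$ is thus necessary for any moment guarantee valid for all $K$.

## 6 Conclusion

Under an incremental gain bound of order $p>2$, with a bounded inner set and sufficient coverage, one finite-horizon Lyapunov inequality with small slack implies global UUB in moments. When the gain and noise constants are known, the guarantee can be certified from finitely many trajectories. The exponential factor $K^n$ in their number is optimal, as is the moment threshold $p-p/(p-1)$ for general $K$.

Three questions remain open here: the endpoint $k=p-p/(p-1)$, the best polynomial factors, and gains that grow slowly with time.

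## References

[1] M. Han, Y. Tian, L. Zhang, J. Wang, W. Pan. Reinforcement learning control of constrained dynamic systems with uniformly ultimate boundedness stability guarantee. *Automatica* 129:109689, 2021.

[2] M. Han, L. Zhang, J. Wang, W. Pan. Actor-critic reinforcement learning for control with stability guarantee. *IEEE Robotics and Automation Letters* 5(4), 2020.

[3] M. Han, L. Zhang, C. Liu, Z. Zhou, J. Wang, W. Pan. Reinforcement learning for control with probabilistic stability guarantee: a finite-sample approach. arXiv:2603.00043, 2026.

[4] C. Lu, Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.

[5] T. Wu, C.-H. L. Ong, B. Xue. PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions. arXiv:2611.28676, 2026.

[6] A. Koochakzadeh, J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.

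[7] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, V. Sindhwani. Learning stability certificates from data. arXiv:2008.05952, 2020.

[8] R. Siegelmann, F. Paganini, E. Mallada. Stability analysis and data-driven verification via recurrent Lyapunov functions. arXiv:2608.26447, 2026.

[9] B. Lemmens, B. Lins, R. Nussbaum. Detecting fixed points of nonexpansive maps by illuminating the unit ball. arXiv:1607.01602, 2016.

[10] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis* 256(3):810–864, 2009.

[11] L. Veysseire. A concentration theorem for the equilibrium measure of Markov chains with nonnegative coarse Ricci curvature. arXiv:1203.2897, 2012.

[12] S. P. Meyn, R. L. Tweedie. State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability* 4(1):149–168, 1994.

[13] R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *Proceedings of FOCS*, 1997.

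[14] V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
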